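\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\allowdisplaybreaks

\begin{document}

\title{\bf Instrument-Free Quantile Regression for Partially Linear Varying Coefficient Spatial Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantile estimation of spatial autoregressive models usually rests on instrumental variables and a global identification assumption. This paper removes both in the partially linear varying coefficient model. Each check loss is multiplied by that unit's share of the Jacobian of the model. The true parameter then minimizes the expected loss globally on every undirected network, and on every directed network with nonnegative spillovers. The B-spline estimator of the constant coefficients is root-$n$ consistent and, after studentization, asymptotically normal. Under a standard design condition this holds for smoothness $r>3/4$, and for $r>1$ the varying coefficients are estimated at the optimal uniform rate. The errors are independent and may be heteroscedastic, and the column sums of the weight matrix are unrestricted. When the errors have a common density at the quantile, the asymptotic variance for the spatial parameter is at most $R^2(2-R^2)$ times that of instrumental variable quantile regression, where $R^2$ is the first-stage partial coefficient of determination of the instruments.
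\end{abstract}

\section{Introduction}

Spatial autoregressive (SAR) models describe outcomes, such as house prices or regional growth rates, that respond to the outcomes of neighbouring units. Their theory is well developed for mean regression. Lee (2004) analysed quasi-maximum likelihood, and Lee (2007) showed that quadratic moments improve on two-stage least squares. Lin and Lee (2010) and Kelejian and Prucha (2010) made such moments robust to heteroscedasticity by using matrices with zero diagonal. Liu and Yang (2015) modified the quasi-likelihood score for the same purpose. Pesaran and Yang (2021) let the spatial lag instrument itself and corrected the resulting bias. They also allowed dominant units, whose column sums in the weight matrix diverge, as did Lee, Yang and Yu (2023) and Jiang et al.\ (2025).

For quantiles, the standard tool is the instrumental variable quantile regression (IVQR) of Chernozhukov and Hansen (2006). Su and Yang (2011) developed it for the linear SAR model and Xu et al.\ (2024) for dynamic networks. Fidan et al.\ (2026) proposed a two-stage instrumental estimator for spatial functional data, with a limit theorem for fixed spline dimensions. Theory for growing spline spaces is available when there is no spatial lag. He and Shi (1996) and Wang, Zhu and Zhou (2009) treated partially linear models, and Chao et al.\ (2017), Belloni et al.\ (2019) and Cattaneo et al.\ (2024) obtained uniform expansions.

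Dai, Li and Tian (2016) combined IVQR with B-splines in the partially linear varying coefficient SAR model. Their Theorems 3.1--3.3 state uniform convergence, asymptotic normality and confidence intervals for smoothness $r\ge1$. These statements require relevant instruments and a global condition on the population moment map. They also assume that the responses and spatial lags are independent across units, which a spatial autoregression generally violates.

In this paper, we obtain all three conclusions for a new estimator, under the dependence that the model generates. The results go further in four respects.
\begin{itemize}
\item No instruments are used. The spatial parameter can be estimated at rate $n^{-1/2}$ even when all regression coefficients vanish.
\item Global identification is proved, from a sign condition on the known weight matrix and the absence of collinearity. Both can be checked from the weight matrix alone for the usual sparse networks.
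\item No mixing condition or bound on column sums is imposed. Smoothness $r>3/4$ is allowed, and the uniform rate is optimal for $r>1$.
\item When the errors have a common density at the quantile, the asymptotic covariance is no larger than that of IVQR with any exogenous instruments, including the infeasible optimal ones. On the usual sparse networks the gain is strict.
\end{itemize}
The score of our criterion is a quantile analogue of the zero-diagonal moments cited above. What appears to be new is that this score is the gradient of a weighted check loss with a global minimum at the truth. The main price is the sign condition, which can fail for directed networks with negative spillovers.

Section \ref{sec:model} describes the model. Section \ref{sec:method} defines the estimator and states its asymptotic properties. Section \ref{sec:comp} compares it with IVQR, and Section \ref{sec:con} discusses the limits of the results. The proofs are in the Appendix.

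\section{The Models}\label{sec:model}

Fix $\tau\in(0,1)$ and consider
\begin{equation}\label{model}
y_i=\rho_0d_i+X_i^\top\beta_0+Z_i^\top\gamma(U_i)+\varepsilon_i,\qquad d_i=\sum_{j=1}^nw_{ij}y_j,\qquad \Pr(\varepsilon_i\le0)=\tau,
\end{equation}
with $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^q$ and $U_i\in[0,1]$. The errors are independent but need not be identically distributed. We condition on $W=(w_{ij})$ and the covariates and treat them as nonrandom. These, and the error laws, may change with $n$. The parameter $\rho_0$ is an interior point of a fixed compact interval $\mathcal R$.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the maximum absolute row sum. The letters $c,C$ denote positive constants. The check loss is $\varrho(x)=x\psi(x)$, where $\psi(x)=\tau-\one\{x<0\}$.

Let $G(\rho)=W(I-\rho W)^{-1}$ and
$$
g_i(\rho)=G_{ii}(\rho),\qquad a_i(\rho)=\sum_{j\ne i}G_{ij}(\rho)G_{ji}(\rho).
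$$
The argument is omitted when $\rho=\rho_0$. With $m_i=X_i^\top\beta_0+Z_i^\top\gamma(U_i)$ we have $d=G(m+\varepsilon)$. Hence
\begin{equation}\label{ell}
\ell_i=d_i-g_i\varepsilon_i=g_im_i+\sum_{j\ne i}G_{ij}(m_j+\varepsilon_j)
\end{equation}
is independent of $\varepsilon_i$. It is the spatial lag with the unit's own error removed.

Our sign condition says that two units never influence each other in opposite directions:
\begin{equation}\label{sign}
G_{ij}(\rho)G_{ji}(\rho)\ge0\qquad\text{for all $i,j$ and all $\rho\in\mathcal R$.}
\end{equation}
Suppose that $W$ is nonnegative with row sums at most one, so that $\|G(\rho)\|_\infty\le(1-|\rho|)^{-1}$. Then \eqref{sign} holds in two cases.
\begin{itemize}
\item \emph{Undirected networks, $\mathcal R\subset(-1,1)$.} If $W$ is a row-normalized symmetric matrix, then $SW$ is symmetric for a positive diagonal matrix $S$. So is $SG(\rho)=\sum_{k\ge0}\rho^kSW^{k+1}$.
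\item \emph{Arbitrary networks, $\mathcal R\subset[0,1)$.} Here all entries of $G(\rho)$ are nonnegative.
\end{itemize}
Without instruments, the condition cannot simply be deleted. Let $W$ be block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and take $m=0$, $\tau=1/2$ and standard normal errors. Then $y\sim N(0,(1+\rho_0^2)^{-1}I)$, so the sign of $\rho_0$ is not identified.

\section{The proposed method}\label{sec:method}

\subsection{Jacobian-Weighted Quantile Regression Estimator}

Let $B_1,\dots,B_K$ be the normalized B-splines of a fixed order on quasi-uniform knots. Put
$$
\pi(u)=\sqrt K\,(B_1(u),\dots,B_K(u))^\top,\qquad \Pi_i=Z_i\otimes\pi(U_i),\qquad P_i=(X_i^\top,\Pi_i^\top)^\top.
$$
Let $\pi_l(u)\in\mathbb R^{qK}$ contain $\pi(u)$ in its $l$th block and zeros elsewhere. For $\rho,\rho'\in\mathcal R$ define
$$
J_i(\rho,\rho')=\exp\int_{\rho'}^{\rho}g_i(s)\,ds.
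$$
These factors split the Jacobian among the units, since $\prod_iJ_i(\rho,\rho')=\det(I-\rho'W)/\det(I-\rho W)$. The objective function is
\begin{equation}\label{obj}
L(\rho,\beta,\Theta;\rho')=\sum_{i=1}^nJ_i(\rho,\rho')\,\varrho(y_i-\rho d_i-X_i^\top\beta-\Pi_i^\top\Theta).
\end{equation}

The reason for this choice is as follows. Since $G'(\rho)=G(\rho)^2$, we have $g_i'=g_i^2+a_i$. Therefore
$$
\frac{\partial^2}{\partial\rho^2}\frac1{J_i(\rho,\rho')}=-\frac{a_i(\rho)}{J_i(\rho,\rho')}\le0
$$
under \eqref{sign}. A concave function lies below its tangent at $\rho_0$, which gives
\begin{equation}\label{key}
J_i(\rho,\rho')(1-tg_i)\ge J_i(\rho_0,\rho'),\qquad t=\rho-\rho_0.
\end{equation}
In particular $1-tg_i>0$. The $i$th residual in \eqref{obj} is $(1-tg_i)\varepsilon_i$ minus a variable independent of $\varepsilon_i$. Its expected check loss is thus at least $(1-tg_i)\E\varrho(\varepsilon_i)$. By \eqref{key}, the expectation of each term of \eqref{obj} is at least its value at $(\rho_0,\beta_0,\gamma)$.

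The estimator is computed in three steps.
\begin{itemize}
\item Step 1: Choose any $\rho'\in\mathcal R$ and minimize \eqref{obj} over $\mathcal R\times\mathbb R^{p+qK}$. Call the first coordinate of the minimizer $\tilde\rho$.
\item Step 2: Minimize \eqref{obj} again with $\rho'=\tilde\rho$, obtaining $(\hat\rho,\hat\beta,\hat\Theta)$.
\item Step 3: Set $\hat\vartheta=(\hat\rho,\hat\beta^\top)^\top$ and $\hat\gamma_l(u)=\pi_l(u)^\top\hat\Theta$.
\end{itemize}

\textit{Remark 1}. For fixed $\rho$, minimizing \eqref{obj} is a weighted linear quantile regression. As with IVQR, only a scalar search remains. Any measurable choice of global minimizers is allowed. Step 2 makes the weights asymptotically equal to one.

\textit{Remark 2}. For a nonnegative directed $W$ with zero diagonal and row sums at most one, the value $\rho_0=0$ can be made interior. Take $\mathcal R\subset(-1,1)$ symmetric and define $g_i(\rho)=-G_{ii}(|\rho|)$ for $\rho<0$. Then $1/J_i$ is still concave and $g_i'$ is still Lipschitz. The proofs use \eqref{sign} only through this concavity and at $\rho_0$, so they apply to every interior $\rho_0\ge0$.

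\subsection{Asymptotic theory}

\noindent\textbf{Assumption 1} For $\rho\in\mathcal R$, the matrix $I-\rho W$ is invertible and $\|G(\rho)\|_\infty\le C$. Condition \eqref{sign} holds.

\medskip\noindent\textbf{Assumption 2} For some $\nu\in(2,3]$, $\E|\varepsilon_i|^\nu\le C$. On a fixed neighbourhood of zero, $\varepsilon_i$ has a density with values in $[c,C]$ and Lipschitz constant at most $C$. Its value at zero is denoted by $f_i$.

\medskip\noindent\textbf{Assumption 3}

(i) $\|X_i\|+\|Z_i\|\le C$. Each $\gamma_l$ is H\"older of order $r$, and the spline order exceeds $r$.

(ii) Each knot interval contains at most $Cn/K$ of the $U_i$, and $\lambda_{\min}(\sum_iP_iP_i^\top)\ge cn$.

(iii) For some $\epsilon>0$, $K=O(n^{1/3-\epsilon})$ and $K^{-r}=O(n^{-1/4-\epsilon})$.

\medskip
Part (iii) can be met whenever $r>3/4$. Put $V_i=(\ell_i,X_i^\top)^\top$ and $Q_i=(\ell_i,P_i^\top)^\top$, and let $X,\Pi,P,V,Q$ be the matrices with the corresponding rows. Let $F=\mathrm{diag}(f_i)$, and let $\mathsf M_0$ be the orthogonal projection onto the complement of the columns of $P$. Let $\Theta_0$ minimize $\sum_if_i\{Z_i^\top\gamma(U_i)-\Pi_i^\top\Theta\}^2$, and let $b_i=Z_i^\top\gamma(U_i)-\Pi_i^\top\Theta_0$.

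\medskip\noindent\textbf{Assumption 4} $n/\|\mathsf M_0\ell\|^2=O_p(1)$.

\medskip\noindent\textbf{Assumption 5} $V^\top Fb=o_p(\sqrt n)$.

\medskip
Assumption 4 excludes collinearity of the spatial lag with the regressors. It is weaker than the existence of strong instruments, which would have to explain a part of $\|\mathsf M_0\ell\|^2$ of order $n$. Assumption 5 controls the effect of the spline approximation on the constant coefficients. Both follow from primitive conditions.

\begin{prop}\label{prop}
Let Assumptions 1--3 hold.

(i) Assumption 4 holds, whatever $\beta_0$ and $\gamma$ are, if
\begin{equation}\label{sparse}
w_{ii}=0,\qquad\|W\|_\infty\le C,\qquad\sum_{j=1}^n\max_iw_{ij}^2\ge cn.
\end{equation}

(ii) Assumption 5 holds if $\sqrt nK^{-r}\to0$.

(iii) Let $W$ be nonrandom and $(X_i,Z_i,U_i,\varepsilon_i)$ i.i.d. Let Assumption 2 hold given the covariates, and Assumption 3(ii) with probability tending to one. Suppose that for each $T_i\in\{1,X_{i1},\dots,X_{ip}\}$ there is a Lipschitz function $h_T$ with
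\begin{equation}\label{proj}
\E[f_iZ_i\{T_i-Z_i^\top h_T(U_i)\}\mid U_i]=0.
\end{equation}
If $\sqrt nK^{-r-1}\to0$, then Assumption 5 holds under the joint law.
\end{prop}

Condition \eqref{sparse} says that a positive fraction of the units receive a non-negligible weight from someone. Other units may influence the entire sample. Condition \eqref{proj} is a smooth-projection condition of the kind used by He and Shi (1996) and Wang, Zhu and Zhou (2009). Under (i) and (iii), Theorems \ref{th:1}--\ref{th:3} hold under the joint law, by conditioning on the covariates along almost surely convergent subsequences.

\begin{thm}[Uniform Convergence]\label{th:1}
Let $\vartheta_0=(\rho_0,\beta_0^\top)^\top$.

(i) Under Assumptions 1--4, $\|\hat\vartheta-\vartheta_0\|+\max_l\|\hat\gamma_l-\gamma_l\|_{L_2}=O_p(\sqrt{K/n}+K^{-r})$.

(ii) Under Assumptions 1--5, $\hat\vartheta-\vartheta_0=O_p(n^{-1/2})$ and
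$$
\max_l\sup_{u\in[0,1]}|\hat\gamma_l(u)-\gamma_l(u)|=O_p\Big(\sqrt{K\log n/n}+K^{-r}\Big).
$$
\end{thm}

For $r>1$, the choice $K\asymp(n/\log n)^{1/(2r+1)}$ is allowed in Assumption 3(iii) and Proposition \ref{prop}(iii). It gives the uniform rate $(\log n/n)^{r/(2r+1)}$. This rate is minimax optimal even with $\vartheta_0$ known and Gaussian errors (Stone, 1982). For admissible $K$ up to this order, the bound is $O_p(K^{-r})$, as stated by Dai, Li and Tian (2016). For $K$ of larger order, Stone's bound shows that no estimator attains $K^{-r}$ uniformly over a H\"older ball.

Let $\iota$ denote the first unit vector, in whichever dimension is needed. Put $\mu_i=\E\varrho(\varepsilon_i)$ and
\begin{align*}
\kappa_1&=\sum_{i\ne j}G_{ij}G_{ji}\mu_i,&\mathbf H&=Q^\top FQ+\kappa_1\iota\iota^\top,\\
\kappa_2&=\sum_{i\ne j}G_{ij}G_{ji}\mu_i\mu_j,&\mathbf S&=\tau(1-\tau)Q^\top Q+\kappa_2\iota\iota^\top.
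\end{align*}
Let $\Omega$ be the leading $(p+1)\times(p+1)$ block of $\mathbf H^{-1}\mathbf S\mathbf H^{-1}$. Finally, put
$$
\mathbf D=\Pi^\top F\Pi,\qquad\sigma_l^2(u)=\tau(1-\tau)\|\Pi\mathbf D^{-1}\pi_l(u)\|^2.
$$

\begin{thm}[Asymptotic Distribution]\label{th:2}
Let Assumptions 1--5 hold.

(i) The matrices $n\Omega$ and $(n\Omega)^{-1}$ are $O_p(1)$, and for each fixed $x\ne0$,
$$
\Omega^{-1/2}(\hat\vartheta-\vartheta_0)\stackrel d\to N(0,I_{p+1}),\qquad
\frac{x^\top(\hat\vartheta-\vartheta_0)}{(x^\top\Omega x)^{1/2}}\stackrel d\to N(0,1).
$$

(ii) For each $l$ and $u$, we have $\sigma_l^2(u)\asymp K/n$, $|\pi_l(u)^\top\Theta_0-\gamma_l(u)|\le CK^{-r}$, and
$$
\{\hat\gamma_l(u)-\pi_l(u)^\top\Theta_0\}/\sigma_l(u)\stackrel d\to N(0,1).
$$
\end{thm}

The normalization in (i) is random because the errors of dominant units need not average out of $Q^\top Q/n$. The variance in (ii) contains no contribution from the estimation of $\vartheta_0$.

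For feasible inference, let $\hat\varepsilon_i$ be the residuals of Step 2. Define $\hat\Omega$ and $\hat\sigma_l(u)$ by replacing $G$, $\mu_i$, $\ell_i$ and $f_i$ with
$$
G(\hat\rho),\qquad\varrho(\hat\varepsilon_i),\qquad\hat\ell_i=d_i-g_i(\hat\rho)\hat\varepsilon_i,\qquad\hat f_i=h^{-1}(1-|\hat\varepsilon_i|/h)_+.
$$
The kernel weights follow Powell (1991).

\begin{thm}[Confidence Interval]\label{th:3}
Let Assumptions 1--5 hold, $h\to0$ and $(n^{1/\nu}+K)/(\sqrt n\,h^2)\to0$. Then Theorem \ref{th:2}(i) holds with $\hat\Omega$ in place of $\Omega$, and $\hat\sigma_l(u)/\sigma_l(u)\to1$ in probability. Consequently, if $z$ is the upper $\varpi/2$ quantile of $N(0,1)$, the interval $\hat\vartheta_j\pm z\hat\Omega_{jj}^{1/2}$ covers $\vartheta_{0j}$ with probability tending to $1-\varpi$. If also $nK^{-2r-1}\to0$, the interval $\hat\gamma_l(u)\pm z\hat\sigma_l(u)$ covers $\gamma_l(u)$ with probability tending to $1-\varpi$.
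\end{thm}

\section{Comparison with IVQR}\label{sec:comp}

Suppose that $f_i=f$ for all $i$. Let $E$ be any nonrandom instrument matrix with $O(K)$ columns. Examples are spatial lags of the covariates and the infeasible vector $\E\ell$. Let $\mathsf M_E$ be the orthogonal projection onto the complement of the columns of $[P,E]$. The first-stage partial coefficient of determination is
$$
R_E^2=1-\|\mathsf M_E\ell\|^2/\|\mathsf M_0\ell\|^2.
$$

The derivative of $\Pr(\varepsilon_i\le td_i)$ at $t=0$ is $f\E\ell_i$. The sample Jacobian of the IVQR moments is therefore $f[P,E]^\top Q$, up to sign. For any weighting matrix, the IVQR sandwich covariance then has the form $\tau(1-\tau)NN^\top$, with $N\mathsf M_E=0$ and $fNQ=I$. By the Gauss--Markov inequality it is at least
$$
\tau(1-\tau)f^{-2}\{Q^\top(I-\mathsf M_E)Q\}^{-1}.
$$
Let $\Omega_E$ be the leading $(p+1)\times(p+1)$ block of this lower bound.

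\begin{thm}[Efficiency Gain]\label{th:4}
Let Assumptions 1--4 hold, with $f_i=f$ and $R_E^2>0$. Then
$$
\frac{\Omega_{11}}{\Omega_{E,11}}\le R_E^2(2-R_E^2)+o_p(1)=1-(1-R_E^2)^2+o_p(1).
$$
Moreover $\Omega_E-\Omega=(\Omega_{E,11}-\Omega_{11})xx^\top$ for a vector $x=O_p(1)$ with first coordinate one. If \eqref{sparse} holds, then $1/(1-R_E^2)=O_p(1)$. In that case $\Omega_E-\Omega$ is nonnegative definite with probability tending to one, and the variance ratio is bounded away from one in probability.
\end{thm}

For example, $R_E^2=0.2$ gives a limiting variance ratio of at most $0.36$. If the $f_i$ differ, multiply the $i$th equation by $f_i$, as optimally weighted IVQR does. This preserves Assumptions 1--4 and equalizes the densities, so the variance bound then compares the two density-weighted procedures.

\section{Conclusion}\label{sec:con}

Splitting the Jacobian among the units turns quantile estimation of model \eqref{model} into a minimization problem that needs no instruments. The estimator has the root-$n$ rate for the constant coefficients, the optimal uniform rate for the varying coefficients when $r>1$, and valid confidence intervals in the presence of dominant units.

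The results concern one fixed quantile and bounded covariates. Independence of the errors is used for identification, so the method is not designed for spatially correlated errors. Directed networks with $\rho_0<0$ are covered only when \eqref{sign} holds. Theorem \ref{th:4} is a comparison with IVQR and does not assert semiparametric efficiency.

\section*{Appendix: Proofs}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}\setcounter{lem}{0}

We write $A_n\lesssim B_n$ if $A_n\le B_n(\log n)^C$ on an event of probability tending to one. When the two sides depend on parameters, one event serves for all parameter values. Put $\delta_0=\sqrt{K/n}$ and $\delta_1=\delta_0+K^{-r}$. By Assumption 3(iii),
\begin{equation}\label{rates}
K^3/n+\sqrt n\,\delta_1^2+\sqrt K\,\delta_1+K^{1-\nu/2}=O(n^{-c}).
\end{equation}
The knot intervals partition the units into cells $\mathcal C_k$. Only $O(1)$ coordinates of $Q_i$ are nonzero on any one cell, and each spline coordinate is supported on $O(1)$ cells.

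We use three standard facts on splines (Schumaker, 1981): $\|\pi(u)\|^2\asymp K$, $\|\pi^\top\theta\|_{L_2}\asymp\|\theta\|$, and a H\"older function of order $r$ is uniformly within $CK^{-r}$ of a spline. Also, a symmetric matrix of bounded bandwidth with eigenvalues in $[c,C]$ has an inverse with bounded absolute row sums (Demko, 1977; see Huang, 2003, for related bounds in spline regression). This applies to $\mathbf D/n$ after reordering the coordinates. With $\mathsf T=\mathbf D^{-1}\Pi^\top F$ and $\mathsf P=\Pi\mathsf T$, we obtain
\begin{equation}\label{spl}
\|\mathbf D^{-1}\|_\infty\le\frac Cn,\quad\|\mathsf T\|_\infty\le\frac C{\sqrt K},\quad\|\mathsf T\|\le\frac C{\sqrt n},\quad\|\mathsf P\|_\infty\le C,\quad|\mathsf P_{ij}|\le\frac{CK}n.
\end{equation}
Applying $\mathsf T$ to the error of a uniform spline approximation of $\gamma$ gives
\begin{equation}\label{bias}
\max_l\sup_u|\pi_l(u)^\top\Theta_0-\gamma_l(u)|+\max_i|b_i|\le CK^{-r}.
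\end{equation}
By construction, $\Pi^\top Fb=0$.

Put $v_i=\varepsilon_i+b_i$, $\psi_i=\psi(v_i)-\E\psi(v_i)$, $\Psi=(\psi_1,\dots,\psi_n)^\top$ and $e=\varepsilon-\E\varepsilon$. For large $n$, almost surely no $v_i$ is zero. Uniformly in $i$,
\begin{equation}\label{mom}
\E\psi(v_i)=f_ib_i+O(K^{-2r}),\qquad\E\psi_i^2=\tau(1-\tau)+o(1),\qquad\E\psi_ie_i=\mu_i+o(1).
\end{equation}

\emph{In Lemmas \ref{l:var}--\ref{l:lin} and the proofs of Theorems \ref{th:1}--\ref{th:3}, $\ell_i$ stands for $d_i-g_iv_i$.} This differs from \eqref{ell} by a nonrandom $O(K^{-r})$. The change preserves Assumptions 4 and 5, and alters $\mathbf H$ and $\mathbf S$ by $o_p(n)$ in norm.

With either definition, $\ell=\E\ell+G^\circ e$, where $G^\circ$ is $G$ with its diagonal set to zero. Hence $\E|\ell_i|^\nu\le C$ and $\|Q\|=O_p(\sqrt n)$. For $\alpha=(t,\theta^\top)^\top$, the norm $\|Q\alpha\|$ is at least $|t|\|\mathsf M_0\ell\|$ and at least $c\sqrt n\|\theta\|-|t|\|\ell\|$. So Assumption 4 gives
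\begin{equation}\label{eig}
1/\lambda_n=O_p(1),\qquad\lambda_n=\lambda_{\min}(Q^\top FQ/n).
\end{equation}
Since $\kappa_1,\kappa_2\ge0$, the inverses of $\mathbf H/n$ and $\mathbf S/n$ also have norm $O_p(1)$.

We begin with five lemmas. The first is a standard inequality of the Efron and Stein (1981) type.

\begin{lem}\label{l:var}
Let $\zeta_1,\dots,\zeta_n$ be square-integrable functions of $n$ independent random elements, and let $\E_j$ integrate out the $j$th element. If $\E_i\zeta_i=0$ for all $i$, then
$$
\E\Big(\sum_i\zeta_i\Big)^2\le\sum_i\E\zeta_i^2+\sum_{i\ne j}\E(\zeta_i-\E_j\zeta_i)^2.
$$
In particular, for centred functions $h_i$ of $\varepsilon_i$ and a Lipschitz function $\varphi$,
$$
\E\Big(\sum_ih_i\varphi(\ell_i)\Big)^2\le C\sum_i\E h_i^2\{\E\varphi(\ell_i)^2+\mathrm{Lip}(\varphi)^2\},\qquad
\E\Big\|\sum_ih_iQ_i\Big\|^2\le CK\sum_i\E h_i^2.
$$
\end{lem}

\pf For $i\ne j$ we have $\E\zeta_i\zeta_j=\E(\zeta_i-\E_j\zeta_i)(\zeta_j-\E_i\zeta_j)$, because the three other terms in the product have mean zero. Apply $2xy\le x^2+y^2$. If $\zeta_i=h_i\varphi(\ell_i)$, then $\E(\zeta_i-\E_j\zeta_i)^2\le C\E h_i^2\,\mathrm{Lip}(\varphi)^2G_{ij}^2$, and $\sum_jG_{ij}^2\le C$. The last bound follows from $\|P_i\|^2\le CK$. \epf

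\begin{lem}\label{l:gram}
Let $\chi_i=1+\min(\sqrt n,1/|v_i|)$.

(a) We have
$$
\max_k\sum_{i\in\mathcal C_k}\chi_i\lesssim\frac nK,\qquad\sum_i\chi_i\ell_i^2\lesssim n,\qquad\sum_i\chi_i\ell_i^2\one\{|\ell_i|>\sqrt K/2\}\lesssim nK^{1-\nu/2}.
$$
With absolute values taken coordinatewise, and uniformly in $x\in\mathbb R^n$,
\begin{equation}\label{cs}
\Big\|\sum_i\chi_i|x_i|\,|Q_i|\Big\|^2\lesssim n\sum_i\chi_ix_i^2.
\end{equation}

(b) Let $n^{-1/2}\le\eta\to0$, and let $\phi_i$ be a function of $v_i$ with $0\le\phi_i\le C\eta^{-1}\one\{|v_i|\le\eta\}$. Then
$$
\sum_i(\phi_i-\E\phi_i)Q_iQ_i^\top=\mathbf R+r_0\iota\iota^\top,\qquad\|\mathbf R\|\lesssim\sqrt{nK/\eta},\qquad|r_0|\lesssim nK^{1-\nu/2}.
$$
\end{lem}

\pf (a) We have $\E\chi_i\le C\log n$ and $\chi_i\le2\sqrt n=o(n/K)$. Bernstein's inequality and a union bound give the first claim. The next two follow from Markov's inequality, since $\chi_i$ is independent of $\ell_i$. Thus $\sum_i\chi_iz_i^2\lesssim n$ for all columns $z$ of $Q$. The Cauchy--Schwarz inequality in each coordinate gives \eqref{cs}, because each unit lies in the support of $O(1)$ columns.

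(b) Here $\E\phi_i^2\le C/\eta$ and $\phi_i+\E\phi_i\le C\chi_i$. The spline block is banded. Each of its entries is a sum of independent terms bounded by $CK/\eta\le C\sqrt{nK/\eta}$, with total variance at most $CnK/\eta$. Bernstein's inequality bounds this block. By Lemma \ref{l:var}, the other entries, except the $(1,1)$ entry, have total second moment at most $CnK/\eta$.

For the $(1,1)$ entry write $\ell_i^2=\min(\ell_i^2,K)+(\ell_i^2-K)_+$. The first part contributes a second moment at most $CnK/\eta$, again by Lemma \ref{l:var}. The second part defines $r_0$ and is bounded by (a). \epf

The next lemma linearizes the quantile score without any weak dependence condition. Its proof conditions on all errors outside a shrinking window around zero, which nearly determines every spatial lag.

\begin{lem}\label{l:lin}
Fix $M\ge1$ and let $\delta\in\{\delta_0,\delta_1\}$. For $\alpha=(t,\theta^\top)^\top$ with $\|\alpha\|\le M\delta$, put $\Delta_i=Q_i^\top\alpha$ and $\bar t=|t|+n^{-1/2}$. Call $(\xi_i)$ admissible for $\alpha$ if, for each $i$,
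$$
\one\{v_i<x_i\}\le\xi_i+\one\{v_i<0\}\le\one\{v_i\le x_i\}\quad\text{for some $x_i$ with }|x_i-\Delta_i|\le M|t\Delta_i|.
$$
Uniformly over such $\alpha$ and admissible $(\xi_i)$,
\begin{equation}\label{lin}
\Big\|\sum_iQ_i(\xi_i-f_i\Delta_i)\Big\|\lesssim n^{1-c}\,\bar t+\sqrt{nK\delta}+\sqrt K\,n\delta^2.
\end{equation}
Moreover there are $\bar\Delta_i\ge|\Delta_i|$ such that
\begin{equation}\label{env}
|\xi_i|\le\one\{|v_i|\le2\bar\Delta_i\}\le2\chi_i\bar\Delta_i,\qquad\sum_i\chi_i\bar\Delta_i^2\lesssim n\delta^2.
\end{equation}
\end{lem}

\pf Put $s_k=\delta+\max_{i\in\mathcal C_k}|P_i^\top\theta|$. By the local support of the splines, $\sum_ks_k^2\le CK\delta^2$. Hence $\sum_ks_k\le CK\delta$ and $\max_ks_k\le C\sqrt K\delta$. For $i\in\mathcal C_k$ let $\bar\Delta_i=\bar t|\ell_i|+s_k$. If $\xi_i\ne0$, then $|v_i|\le|x_i|\le2\bar\Delta_i$. Since $\bar\Delta_i\ge n^{-1/2}$, Lemma \ref{l:gram}(a) gives \eqref{env}.

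\emph{Conditioning.} Let $\eta=\sqrt K\delta\log n$ and $I_i=\one\{|v_i|\le\eta\}$. Let $\mathcal G$ be generated by $v_j(1-I_j)$, $j\le n$. The $I_i$ are $\mathcal G$-measurable, and the $v_i$ remain independent given $\mathcal G$. The variable
$$
\bar\ell_i=\ell_i-\sum_{j\ne i}G_{ij}v_jI_j
$$
is $\mathcal G$-measurable, and $|\bar\ell_i-\ell_i|\le C\eta$. Put $\bar Q_i=(\bar\ell_i,P_i^\top)^\top$. The bound \eqref{cs} and the column bounds in its proof also hold for $\bar Q$.

Let $f_i^*$ be the density of $v_i$ at zero. Put $\phi_i=f_i^*I_i/\E I_i$, so that $\phi_i\le C\chi_i$, and $N_i(x)=\one\{v_i<x\}-\one\{v_i<0\}$. For $\mathcal G$-measurable $x$ with $|x|\le\eta$,
\begin{equation}\label{cond}
\E[N_i(x)\mid\mathcal G]=\phi_i\{x+O(x^2)\},\qquad\E[N_i(x)^2\mid\mathcal G]\le C\phi_i|x|.
\end{equation}
We first bound $\sum_iQ_i(\xi_i-\phi_i\Delta_i)$.

\emph{Large lags.} Put $L_k=\max(\sqrt K,s_k/\bar t)$, so that $L_k\le\sqrt ns_k$. Call $i\in\mathcal C_k$ large if $|\bar\ell_i|>L_k$, and small otherwise. A large unit has $|\ell_i|>L_k/2$, hence $\bar\Delta_i\le3\bar t|\ell_i|$ and $\|Q_i\|\le C|\ell_i|$. By \eqref{env}, the large units contribute at most
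$$
C\bar t\sum_i\chi_i\ell_i^2\one\{|\ell_i|>\sqrt K/2\}\lesssim n\bar tK^{1-\nu/2}.
$$

\emph{Small lags.} Replacing the multiplier $Q_i$ by $\bar Q_i$ costs at most $C\eta\sum_i\chi_i\bar\Delta_i\lesssim\eta n\delta$. Put $\bar s_k=s_k+\bar t\sqrt K$, which is $o(\eta)$ uniformly. For small $i\in\mathcal C_k$ we have $|\Delta_i|\le C\bar s_k$.

Round each coordinate of $\alpha$ to the grid $n^{-3}\mathbb Z$, obtaining $\alpha'$. For small units,
$$
|x_i-\bar Q_i^\top\alpha'|\le M|t\Delta_i|+C|t|\eta+n^{-2}\le C\bar t\eta.
$$
Choose a grid point $w\asymp\bar t\eta$ strictly above this bound, and put $x_i^\pm=\bar Q_i^\top\alpha'\pm w$. For large $n$,
\begin{equation}\label{sand}
N_i(x_i^-)\le\xi_i\le N_i(x_i^+),\qquad|x_i^\pm-\Delta_i|\le C\bar t\eta,\qquad|x_i^\pm|\le C\bar s_k\le\eta.
\end{equation}
Now consider all sums
$$
\sum_{i\in\mathcal C_k:\,|\bar\ell_i|\le L'}z_i^{\pm}\big\{N_i(\bar Q_i^\top\alpha'+w')-\E[N_i(\bar Q_i^\top\alpha'+w')\mid\mathcal G]\big\}.
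$$
Here $z^\pm$ is the positive or negative part of a column of $\bar Q$, $L'\ge0$, and $w'$ and the coordinates of $\alpha'$ are grid points in $[-1,1]$. Given $\mathcal G$, there are $n^{O(1)}$ distinct sums, since only $O(1)$ coordinates matter in a cell and $L'$ produces at most $n+1$ index sets. By the conditional Bernstein inequality, with probability tending to one each sum is at most $C\log n$ times its conditional standard deviation plus its largest weight.

Together with \eqref{cond} and \eqref{sand}, this gives, for every column $z$ of $\bar Q$ that does not vanish on $\mathcal C_k$,
$$
\Big|\sum_{i\in\mathcal C_k\ \mathrm{small}}z_i(\xi_i-\phi_i\Delta_i)\Big|\lesssim\Big(\bar s_k\sum_{i\in\mathcal C_k}\chi_iz_i^2\Big)^{1/2}+L_k+\sum_{i\in\mathcal C_k}\chi_i|z_i|\,\eta(\bar t+\bar\Delta_i).
$$
We used $\Delta_i^2\le\eta\bar\Delta_i$ for small units. Sum over cells and take the Euclidean norm over columns. By the Cauchy--Schwarz inequality and $n\bar t\ge\sqrt n$, the first terms contribute
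$$
\lesssim\Big(n\sum_k\bar s_k\Big)^{1/2}\le C\sqrt{nK\delta}+C\sqrt{n\bar tK^{3/2}}\le C\sqrt{nK\delta}+Cn\bar t(K^3/n)^{1/4}.
$$
The second terms contribute $\lesssim\sum_kL_k\le C\sqrt nK\delta\le C\sqrt Kn\delta^2$. By \eqref{cs} and \eqref{env}, the third terms contribute $\lesssim\eta n\delta=\sqrt Kn\delta^2\log n$.

\emph{Replacing $\phi_i$ by $f_i$.} Since $\E\phi_i=f_i^*=f_i+O(K^{-r})$, Lemma \ref{l:gram}(b) gives
$$
\Big\|\sum_i(\phi_i-f_i)Q_i\Delta_i\Big\|\lesssim\delta\sqrt{nK/\eta}+n|t|K^{1-\nu/2}+n\delta K^{-r}.
$$
The first term is at most $\sqrt{nK\delta}$ and the last is at most $n\delta_1^2$. Collecting the bounds and using \eqref{rates} proves \eqref{lin}. \epf

Limit theorems for linear-quadratic forms are due to Kelejian and Prucha (2001) and, with dominant units, to Pesaran and Yang (2021). We need a conditional version with no restriction on column sums. Its proof uses Gaussian replacement, as in Rotar' (1979).

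\begin{lem}\label{l:clt}
Let $Y$ have rows $Y_i^\top$, where $Y_i=c_i+(Ae)_i\iota$. Here the $c_i$ are bounded nonrandom vectors of fixed dimension, and $A$ is nonrandom with $\|A\|_\infty\le C$ and $\sum_i|A_{ii}|=o(\sqrt n)$. Put $\mathcal D=\{j:\sum_i|A_{ij}|>\sqrt n\}$ and $\mathcal F=\sigma(\varepsilon_j:j\in\mathcal D)$.

(a) For bounded nonrandom $x_i$, $\sum_ix_iY_iY_i^\top=\E[\sum_ix_iY_iY_i^\top\mid\mathcal F]+o_p(n)$.

(b) $Y^\top\Psi=O_p(\sqrt n)$, and for each fixed $z$,
$$
\E[\exp(\mathrm iz^\top Y^\top\Psi/\sqrt n)\mid\mathcal F]=\exp\{-z^\top\bar\Sigma z/(2n)\}+o_p(1),
$$
where $\bar\Sigma=\tau(1-\tau)\E[Y^\top Y\mid\mathcal F]+\sum_{i,j}A_{ij}A_{ji}\mu_i\mu_j\,\iota\iota^\top$.
\end{lem}

\pf The row-sum bound gives $|\mathcal D|\le C\sqrt n$. Let $B$ be $A$ with the columns in $\mathcal D$ set to zero, and let $\omega_j=\sum_iB_{ij}^2$. Then
\begin{equation}\label{B}
\|B\|^2\le\|B\|_\infty\|B^\top\|_\infty\le C\sqrt n,\qquad\sum_j\omega_j\le Cn,\qquad\sum_j\omega_j^{\nu/2}\le Cn^{1+(\nu-2)/4}=o(n^{\nu/2}).
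\end{equation}
Write $Y_i=Y_i^0+(Be)_i\iota$. Then $Y_i^0$ is $\mathcal F$-measurable, $\E\|Y_i^0\|^\nu\le C$, and $Be$ is independent of $\mathcal F$.

(a) The cross term $\sum_ix_iY_i^0(Be)_i$ has conditional mean zero and conditional second moment at most $C\|B\|^2\sum_i\|Y_i^0\|^2=O_p(n^{3/2})$. The off-diagonal part of $e^\top B^\top\mathrm{diag}(x)Be$ has variance at most $C\|B\|^2\sum_j\omega_j=O(n^{3/2})$. For the diagonal part, recall that $\E|\sum_j\zeta_j|^s\le2\sum_j\E|\zeta_j|^s$ for independent centred variables and $1\le s\le2$ (von Bahr and Esseen, 1965). With $s=\nu/2$, this and \eqref{B} show that the centred diagonal part is $o_p(n)$.

(b) Deleting the diagonal of $A$ changes $Y^\top\Psi$ by $o_p(\sqrt n)$ and $\bar\Sigma$ by $o_p(n)$. We may thus assume $A_{ii}=0$, keeping the same $\mathcal D$. By Lemma \ref{l:var}, $Y^\top\Psi$ has second moment $O(n)$, and $\sum_{i\in\mathcal D}Y_i\psi_i$ has second moment $O(\sqrt n)$. It remains to study
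$$
S=\sum_{i\notin\mathcal D}\psi_i\{z^\top Y_i^0+z_1(Be)_i\}.
$$
Its conditional mean is zero. Its conditional variance is
$$
\sum_{i\notin\mathcal D}\E\psi_i^2\,\E[(z^\top Y_i)^2\mid\mathcal F]+z_1^2\sum_{i,j\notin\mathcal D}A_{ij}A_{ji}\,\E\psi_ie_i\,\E\psi_je_j=z^\top\bar\Sigma z+o_p(n),
$$
by \eqref{mom} and $\max_i\sum_j|A_{ij}A_{ji}|\le C$.

Given $\mathcal F$, replace the pairs $(\psi_j,e_j)$, $j\notin\mathcal D$, one at a time by independent Gaussian pairs with the same mean and covariance. This preserves the conditional variance. At step $j$, the sum is affine in the pair. The coefficient of $\psi_j$ has conditional $\nu$th moment at most $C(1+\|Y_j^0\|^\nu)$. The coefficient of $e_j$ is $z_1\sum_{i\notin\mathcal D}B_{ij}\psi_i$. Its $\nu$th moment is at most $C\omega_j^{\nu/2}$, because each $\psi_i$ is centred and either bounded or Gaussian. Both coefficients are independent of the pair. Since $|\exp(\mathrm ix)-1-\mathrm ix+x^2/2|\le|x|^\nu$, the total change in the conditional characteristic function is at most
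$$
Cn^{-\nu/2}\sum_j(1+\|Y_j^0\|^\nu+\omega_j^{\nu/2})=o_p(1).
$$

After diagonalization, the Gaussian version of $S/\sqrt n$ is $\sum_k\{p_kN_k+q_k(N_k^2-1)\}$, with independent standard normal $N_k$ and $\max_k|q_k|\le C\|B\|/\sqrt n\to0$. The logarithm of its characteristic function at one is
$$
\sum_k\Big\{-\mathrm iq_k-\tfrac12\log(1-2\mathrm iq_k)-\frac{p_k^2}{2(1-2\mathrm iq_k)}\Big\}=-\frac{1+o(1)}2\sum_k(p_k^2+2q_k^2).
$$
The last sum is the conditional variance of $S/\sqrt n$, which is $O_p(1)$. This proves (b). \epf

\begin{lem}\label{l:noise}
Let $\mathcal D$ be as in Lemma \ref{l:clt} with $A=G^\circ$, and put $\Lambda_n=\sum_{j\notin\mathcal D}\sum_{i\ne j}G_{ij}^2\E e_j^2$. If $I-\mathsf M$ is a nonrandom orthogonal projection of rank $O(K)$, then $\|\mathsf M\ell\|^2\ge\Lambda_n-o_p(n)$.
\end{lem}

\pf Write $\ell=\ell^0+Be$ as in the preceding proof. Then
$$
\|\mathsf M\ell\|^2\ge2\ell^{0\top}\mathsf MBe+\|Be\|^2-\|(I-\mathsf M)Be\|^2.
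$$
The first term has conditional second moment $O_p(n^{3/2})$. The second is $\Lambda_n+o_p(n)$, by Lemma \ref{l:clt}(a) with $A=B$. The third has mean at most $CK\|B\|^2=o(n)$. \epf

\subsection*{1\quad Proof of Theorem \ref{th:1}}

\emph{Step 1: the global rate.} Write $L(\alpha)$ for \eqref{obj} at $(\rho_0,\beta_0,\Theta_0)+\alpha$, with arbitrary, possibly random, $\rho'$. The $i$th residual is $(1-tg_i)v_i-\Delta_i$, where $0<1-tg_i\le C_0$ for a constant $C_0$. For $s>0$ and $v\ne0$, the identity of Knight (1998) reads
$$
\varrho(sv-\Delta)=s\varrho(v)-\Delta\psi(v)+(|\Delta|-s|v|)_+\one\{v\Delta>0\}.
$$
If $s\le C_0$, the last term is at least $|\Delta|/2$ when $0<v/\Delta\le1/(2C_0)$. Define
$$
\mathcal T(\alpha)=\sum_i|\Delta_i|\one\{0<v_i/\Delta_i\le1\},\qquad\Xi=\sup_{\rho,\rho'\in\mathcal R}\Big\|\sum_iJ_i(\rho,\rho')\psi(v_i)Q_i\Big\|,
$$
where terms with $\Delta_i=0$ are zero. By \eqref{key}, the terms involving $\varrho(v_i)$ make a nonnegative contribution to $L(\alpha)-L(0)$. Since $J_i\ge c$, we obtain, on the whole parameter space,
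\begin{equation}\label{minor}
L(\alpha)-L(0)\ge c\,\mathcal T\big(\alpha/(2C_0)\big)-\Xi\|\alpha\|.
\end{equation}

We claim that
\begin{equation}\label{Xi}
\Xi+\Big\|\sum_ig_i\psi(v_i)Q_i\Big\|=O_p(n\delta_1).
\end{equation}
The means $\E\psi(v_i)$ contribute at most $C\|Q\|\sqrt nK^{-r}$. For the centred part, write $J_i$ as its value at a corner of $\mathcal R^2$ plus integrals of the bounded derivatives $\partial_\rho J_i$, $\partial_{\rho'}J_i$ and $\partial_\rho\partial_{\rho'}J_i$. Lemma \ref{l:var}, applied under the integrals, bounds the expected supremum by $C\sqrt{nK}$. The same lemma applies with weights $g_i$. This proves \eqref{Xi}.

The variables $\xi_i=\mathrm{sign}(\Delta_i)\one\{0<v_i/\Delta_i\le1\}$ are admissible, and $\mathcal T(\alpha)=\alpha^\top\sum_iQ_i\xi_i$. For $\delta=\delta_1$, the right side of \eqref{lin} is $O(n^{1-c}\delta_1)$. Hence, uniformly on $\|\alpha\|=M\delta_1$,
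$$
\mathcal T(\alpha)\ge\{\lambda_nM-o_p(1)\}\,n\delta_1\|\alpha\|.
$$
This extends to $\|\alpha\|\ge M\delta_1$, because $\mathcal T(s\alpha)\ge s\mathcal T(\alpha)$ for $s\ge1$. By \eqref{minor}, a minimizer of norm at least $2C_0M\delta_1$ can exist only if $c\{\lambda_nM-o_p(1)\}\le\Xi/(n\delta_1)$. By \eqref{eig} and \eqref{Xi}, the upper limit of the probability of this event tends to zero as $M\to\infty$.

Thus $\tilde\rho-\rho_0=O_p(\delta_1)$, and the final minimizer satisfies $\|\hat\alpha\|=O_p(\delta_1)$. With \eqref{bias}, this proves (i).

\emph{Step 2: the first-order condition.} Suppose that $\|\hat\alpha\|=O_p(\delta)$ with $\delta\in\{\delta_0,\delta_1\}$, and evaluate $t$, $\bar t$ and $\Delta_i$ at $\hat\alpha$. With probability tending to one, $\hat\rho$ is interior. Put $\hat J_i=J_i(\hat\rho,\tilde\rho)$ and $\hat Q_i=(\hat\ell_i,P_i^\top)^\top$.

The $i$th term of the objective is $\varrho$ applied to $J_i$ times the residual. This product is smooth, with gradient $-\hat J_i\hat Q_i$ at $\hat\alpha$. Linearizing the products gives a convex function with the same directional derivatives at $\hat\alpha$, so it too is minimized there. Hence there are subgradients $\hat\psi_i\in\partial\varrho(\hat\varepsilon_i)$ with
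\begin{equation}\label{foc}
0=\sum_i\hat\psi_iQ_i+\sum_i(\hat J_i-1)\hat\psi_iQ_i+\iota\sum_i\hat J_i\hat\psi_i(\hat\ell_i-\ell_i).
\end{equation}
The variables $\xi_i=\psi(v_i)-\hat\psi_i$ are admissible, with $x_i=\Delta_i/(1-tg_i)$. So Lemma \ref{l:lin} applies to the first sum.

Uniformly in $i$, $\hat J_i-1=(\hat\rho-\tilde\rho)g_i+O_p(\delta_1^2)$. By \eqref{Xi}, \eqref{cs} and \eqref{env}, the second sum has norm $\lesssim n\delta_1^2$.

For the third sum, $g_i(\hat\rho)=g_i+t(g_i^2+a_i)+O(t^2)$ gives
\begin{equation}\label{dl}
\hat\ell_i-\ell_i=g_iv_i-g_i(\hat\rho)\{(1-tg_i)v_i-\Delta_i\}=-ta_iv_i+g_i\Delta_i+O(t^2|v_i|+|t\Delta_i|).
\end{equation}
Thus $\sum_i|\hat\ell_i-\ell_i|=O_p(n\delta)$, and $|\hat\ell_i-\ell_i|\le C\bar\Delta_i$ whenever $\xi_i\ne0$. By \eqref{env}, replacing $\hat J_i\hat\psi_i$ with $\psi(v_i)$ costs $\lesssim n\delta_1^2$. By \eqref{dl} and \eqref{Xi}, what remains is
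$$
-t\sum_ia_i\varrho(v_i)+O_p(n\delta_1^2)=-t\kappa_1+O_p(n\delta_1^2),
$$
since $\sum_ia_i\varrho(v_i)=\kappa_1+O_p(\sqrt n+nK^{-r})$.

Finally, \eqref{mom}, Assumption 5 and $\Pi^\top Fb=0$ give $\|\sum_iQ_i\E\psi(v_i)\|=o_p(\sqrt n)$. Substituting these bounds into \eqref{foc} yields
\begin{equation}\label{exp}
\|\mathbf H\hat\alpha-Q^\top\Psi\|=o_p(n\bar t)+O_p\big\{(\sqrt{nK\delta}+\sqrt Kn\delta^2)(\log n)^C\big\}.
\end{equation}

\emph{Step 3: sharpening the rate.} By Lemma \ref{l:var}, $\|Q^\top\Psi\|=O_p(\sqrt{nK})$. For $\delta=\delta_1$, the last term of \eqref{exp} is $o_p(\sqrt{nK})$ by \eqref{rates}. Hence $\|\hat\alpha\|\le O_p(\delta_0)+o_p(\|\hat\alpha\|)$, so $\|\hat\alpha\|=O_p(\delta_0)$. We may now apply \eqref{exp} with $\delta=\delta_0$, and its last term becomes $o_p(\sqrt n)$.

Put $\Gamma=\mathsf TV$, $\tilde V=(I-\mathsf P)V$ and $H=\tilde V^\top F\tilde V+\kappa_1\iota\iota^\top$. Since $\|\Gamma\|=O_p(1)$, block elimination gives, with errors in Euclidean norm,
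\begin{align}
H(\hat\vartheta-\vartheta_0)&=\tilde V^\top\Psi+o_p(n\bar t),\label{par}\\
\hat\Theta-\Theta_0&=\mathbf D^{-1}\Pi^\top\Psi-\Gamma(\hat\vartheta-\vartheta_0)+o_p(\bar t).\label{non}
\end{align}
By \eqref{spl}, every matrix $N$ with $\|N\|_\infty\le C$ satisfies
\begin{equation}\label{tr}
\sum_i|(\mathsf PN)_{ii}|\le\frac{CK}n\sum_{i,j}|N_{ji}|\le CK=o(\sqrt n).
\end{equation}
So Lemma \ref{l:clt} applies to $Y=\tilde V$, with $A=(I-\mathsf P)G^\circ$, and $\tilde V^\top\Psi=O_p(\sqrt n)$. Also $\lambda_{\min}(H)\ge n\lambda_n$. Then \eqref{par} gives $\hat\vartheta-\vartheta_0=O_p(n^{-1/2})$, and hence $\bar t=O_p(n^{-1/2})$.

Hoeffding's inequality gives $\|\Pi^\top\Psi\|_\infty=O_p(\sqrt{n\log n})$. Multiply \eqref{non} by $\pi_l(u)^\top$. By \eqref{spl}, the first term is $O_p(\sqrt{K\log n/n})$ uniformly in $l$ and $u$. The other two are uniformly $O_p(\sqrt{K/n})$. With \eqref{bias}, this proves (ii). \epf

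\subsection*{2\quad Proof of Theorem \ref{th:2}}

(i) The first $p+1$ rows of $\mathbf H^{-1}$ are $H^{-1}(I,-\Gamma^\top)$. Hence $\Omega=H^{-1}\Sigma H^{-1}$, where $\Sigma=\tau(1-\tau)\tilde V^\top\tilde V+\kappa_2\iota\iota^\top$. The matrices $H/n$, $\Sigma/n$ and their inverses are $O_p(1)$.

Use Lemma \ref{l:clt} with $Y=\tilde V$. Every term in
$$
\mathrm{tr}\{(A\,\mathrm{diag}(\mu))^2\}-\mathrm{tr}\{(G^\circ\mathrm{diag}(\mu))^2\}
$$
is of the form $\mathrm{tr}(\mathsf PN)$ with $\|N\|_\infty\le C$. By \eqref{tr}, $\sum_{i,j}A_{ij}A_{ji}\mu_i\mu_j=\kappa_2+O(K)$. Part (a) of the lemma now gives $\Sigma=\bar\Sigma+o_p(n)$ and $H=\E[H\mid\mathcal F]+o_p(n)$.

By tightness, every subsequence has a further subsequence along which $(H/n,\Sigma/n,\tilde V^\top\Psi/\sqrt n)$ converges in law, say to $(H_\infty,\Sigma_\infty,S_\infty)$. The two matrices are almost surely positive definite. Multiply the identity in part (b) by a bounded continuous function of the $\mathcal F$-measurable pair $(\E[H\mid\mathcal F]/n,\bar\Sigma/n)$, and take expectations. In the limit, this shows that $S_\infty$ is $N(0,\Sigma_\infty)$ given $(H_\infty,\Sigma_\infty)$. By \eqref{par} and continuous mapping, both statistics have standard normal limits. These limits do not depend on the subsequence.

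(ii) The order of $\sigma_l^2(u)$ follows from Assumption 3(ii), and the bias bound is \eqref{bias}. By \eqref{spl}, the absolute entries of $\pi_l(u)^\top\mathsf T$ have bounded sum, so $\pi_l(u)^\top\Gamma=O_p(1)$. Then \eqref{non} gives
$$
\hat\gamma_l(u)-\pi_l(u)^\top\Theta_0=\sum_i\pi_l(u)^\top\mathbf D^{-1}\Pi_i\psi_i+o_p(\sqrt{K/n}).
$$
The summands are independent, centred and bounded by $CK/n=o(\sigma_l(u))$. Their total variance is $\sigma_l^2(u)\{1+o(1)\}$. Lindeberg's theorem completes the proof. \epf

\subsection*{3\quad Proof of Theorem \ref{th:3}}

We have $t=O_p(n^{-1/2})$, $\|\hat\alpha\|=O_p(\delta_0)$ and $\max_i(|v_i|+|\ell_i|)=O_p(n^{1/\nu})$. With \eqref{dl}, these give
$$
\max_i(|\hat\varepsilon_i-v_i|+|\hat\ell_i-\ell_i|)=O_p\{(n^{1/\nu}+K)/\sqrt n\}=o_p(h^2).
$$
Put $\phi_i=h^{-1}(1-|v_i|/h)_+$. Then $\max_i|\hat f_i-\phi_i|=o_p(1)$ and $\max_i|\E\phi_i-f_i|=o(1)$. Lemma \ref{l:gram}(b), with $\eta=h$, gives $\|\sum_i(\hat f_i-f_i)Q_iQ_i^\top\|=o_p(n)$. Since $\sum_i(1+\hat f_i)(\hat\ell_i-\ell_i)^2=o_p(n)$, replacing $Q_i$ by $\hat Q_i$ changes the weighted and unweighted Gram matrices by $o_p(n)$.

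Let $\mathbf A(\rho)$ have entries $G_{ij}(\rho)G_{ji}(\rho)\one\{i\ne j\}$. This matrix and its derivative are symmetric with bounded row sums, so they have bounded spectral norms. Also $\|\hat\varepsilon-\varepsilon\|=o_p(\sqrt n)$. The estimates of $\kappa_1$ and $\kappa_2$ are therefore within $o_p(n)$ of $\sum_{i,j}\mathbf A_{ij}\varrho(\varepsilon_i)$ and $\sum_{i,j}\mathbf A_{ij}\varrho(\varepsilon_i)\varrho(\varepsilon_j)$. These sums have means $\kappa_1$ and $\kappa_2$, and variances $O(n)$, because $\mathbf A$ has zero diagonal.

Thus $\mathbf H$, $\mathbf S$ and $\mathbf D$ are estimated with error $o_p(n)$ in norm. By \eqref{eig}, $n(\hat\Omega-\Omega)=o_p(1)$ and $\hat\sigma_l(u)/\sigma_l(u)\to1$ in probability. The claims follow from Theorem \ref{th:2}, since $nK^{-2r-1}\to0$ makes the bias $o(\sigma_l(u))$. \epf

\subsection*{4\quad Proof of Proposition \ref{prop}}

From here on, $\ell$ is again given by \eqref{ell}.

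(i) We have $W=(I-\rho_0W)G$. Since $w_{jj}=0$, the $(j,j)$ entry of this identity gives $|g_j|\le C\max_{k\ne j}|G_{kj}|$. Its $j$th column then gives $\max_i|w_{ij}|\le C\max_{k\ne j}|G_{kj}|$. Assumption 2 implies $\E e_j^2\ge c$. Therefore, for large $n$,
\begin{equation}\label{Lam}
\Lambda_n\ge c\sum_j\max_iw_{ij}^2-C|\mathcal D|\ge cn.
\end{equation}
Apply Lemma \ref{l:noise}, whose proof does not use Assumption 4, with $\mathsf M=\mathsf M_0$.

(ii) By \eqref{bias}, $\|V^\top Fb\|=O_p(nK^{-r})$.

(iii) Let $\gamma^*$ be a nonrandom spline within $CK^{-r}$ of $\gamma$, and put $b_i^*=Z_i^\top(\gamma-\gamma^*)(U_i)$. Then $b=(I-\mathsf P)b^*$. By linearity, \eqref{proj} also holds for $T_i=m_i$, with $h_m=\sum_l\beta_{0l}h_{X_l}+\gamma$. Every $h_T$ is within $C(K^{-1}+K^{-r})$ of a spline.

By \eqref{ell}, each coordinate of $V_i$ is a sum of at most two terms $x_iT_i$. Here $x_i$ is either a bounded constant or $\sum_{j\ne i}G_{ij}(m_j+\varepsilon_j)$. Put $\bar x=n^{-1}\sum_ix_i=O_p(1)$ and write
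$$
x_iT_i=\bar xZ_i^\top h_T(U_i)+\zeta_i.
$$
Since $\Pi^\top Fb=0$, the first part contributes $O_p\{n(K^{-1}+K^{-r})K^{-r}\}=o_p(\sqrt n)$ to $V^\top Fb$.

For a bounded nonrandom function $s$, let $\varphi_i=f_iZ_i^\top s(U_i)$. By \eqref{proj}, $\varphi_iT_i$ and $\varphi_iZ_i^\top h_T(U_i)$ have the same mean $c_s$. Hence
$$
\sum_i\varphi_i\zeta_i=\sum_ix_i(\varphi_iT_i-c_s)-\bar x\sum_i\{\varphi_iZ_i^\top h_T(U_i)-c_s\}.
$$
By Lemma \ref{l:var}, applied to the independent vectors $(X_i,Z_i,U_i,\varepsilon_i)$, each of the two sums on the right has second moment at most $Cn\E\varphi_1^2$. Taking $s=\gamma-\gamma^*$ gives $\zeta^\top Fb^*=O_p(\sqrt nK^{-r})$. Summing over the basis functions gives $\|\Pi^\top F\zeta\|=O_p(\sqrt{nK})$. Since $\|\mathsf Tb^*\|\le CK^{-r}$,
$$
\zeta^\top Fb=\zeta^\top Fb^*-\zeta^\top F\Pi\,\mathsf Tb^*=O_p(\sqrt nK^{1/2-r})=o_p(\sqrt n).
$$
\epf

\subsection*{5\quad Proof of Theorem \ref{th:4}}

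Put $s=\|\mathsf M_0\ell\|^2-\|\mathsf M_E\ell\|^2$, $a=\|\mathsf M_E\ell\|^2$ and $z=(P^\top P)^{-1}P^\top\ell$. Then $\|z\|=O_p(1)$. Change coordinates from $(t,\theta)$ to $(t,\theta+tz)$. This replaces $Q$ by $[\mathsf M_0\ell,P]$ and leaves $\iota\iota^\top$ unchanged. Both covariance matrices become block diagonal, with the same second block $\tau(1-\tau)f^{-2}(P^\top P)^{-1}$. Their first entries are
$$
\Omega_{E,11}=\frac{\tau(1-\tau)}{f^2s},\qquad\Omega_{11}=\frac{\tau(1-\tau)(s+a)+\kappa_2}{\{f(s+a)+\kappa_1\}^2}.
$$
Changing back gives the rank-one identity, with $x=(1,-z_1,\dots,-z_p)^\top$.

Let $\varsigma_i^2=\E e_i^2$. Since $\E\psi(\varepsilon_i)=0$, we have $\mu_i=\mathrm{Cov}(\psi(\varepsilon_i),\varepsilon_i)\le\sqrt{\tau(1-\tau)}\,\varsigma_i$. Take $\mathcal D$ as in Lemma \ref{l:noise}. Pairs $(i,j)$ that meet $\mathcal D$ contribute $O(\sqrt n)$ to $\kappa_2$. For the other pairs, use $2G_{ij}G_{ji}\varsigma_i\varsigma_j\le G_{ij}^2\varsigma_j^2+G_{ji}^2\varsigma_i^2$. With Lemma \ref{l:noise} for $\mathsf M=\mathsf M_E$, this gives
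$$
\kappa_2\le\tau(1-\tau)\Lambda_n+O(\sqrt n)\le\tau(1-\tau)a+o_p(n).
$$
Since $\kappa_1\ge0$ and $n/(s+a)=O_p(1)$,
$$
\frac{\Omega_{11}}{\Omega_{E,11}}\le\frac{s(s+2a)}{(s+a)^2}+o_p(1)=R_E^2(2-R_E^2)+o_p(1).
$$
Under \eqref{sparse}, Lemma \ref{l:noise} and \eqref{Lam} give $a\ge cn-o_p(n)$, while $s+a\le\|\ell\|^2=O_p(n)$. Hence $1/(1-R_E^2)=O_p(1)$, and the remaining claims follow. \epf

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. \emph{J. Econometrics} 213.

Cattaneo, M. D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

Chao, S.-K., Volgushev, S. and Cheng, G. (2017). Quantile processes for semi and nonparametric regression. \emph{Electron. J. Stat.} 11.

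Chernozhukov, V. and Hansen, C. (2006). Instrumental quantile regression inference for structural and treatment effect models. \emph{J. Econometrics} 132.

Dai, X., Li, S. and Tian, M. (2016). Quantile regression for partially linear varying coefficient spatial autoregressive models. arXiv:1608.01739.

Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. \emph{SIAM J. Numer. Anal.} 14.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9.

Fidan, E., Beyaztas, U. and Bandyopadhyay, S. (2026). Spatial function-on-function quantile regression. arXiv:2608.20919.

He, X. and Shi, P. (1996). Bivariate tensor-product B-splines in a partly linear model. \emph{J. Multivariate Anal.} 58.

Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. \emph{Ann. Statist.} 31.

Jiang, W., Wang, Y., Wu, Z. and Xu, X. (2025). Limit theorems for network data without metric structure. arXiv:2511.17928.

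Kelejian, H. H. and Prucha, I. R. (2001). On the asymptotic distribution of the Moran I test statistic with applications. \emph{J. Econometrics} 104.

Kelejian, H. H. and Prucha, I. R. (2010). Specification and estimation of spatial autoregressive models with autoregressive and heteroskedastic disturbances. \emph{J. Econometrics} 157.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} 26.

Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \emph{Econometrica} 72.

Lee, L.-F. (2007). GMM and 2SLS estimation of mixed regressive, spatial autoregressive models. \emph{J. Econometrics} 137.

Lee, L.-F., Yang, C. and Yu, J. (2023). QML and efficient GMM estimation of spatial autoregressive models with dominant (popular) units. \emph{J. Bus. Econom. Statist.} 41.

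Lin, X. and Lee, L.-F. (2010). GMM estimation of spatial autoregressive models with unknown heteroskedasticity. \emph{J. Econometrics} 157.

Liu, S. F. and Yang, Z. (2015). Modified QML estimation of spatial autoregressive models with unknown heteroskedasticity and nonnormality. \emph{Reg. Sci. Urban Econ.} 52.

Pesaran, M. H. and Yang, C. F. (2021). Estimation and inference in spatial models with dominant units. \emph{J. Econometrics} 221.

Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In \emph{Nonparametric and Semiparametric Methods in Econometrics and Statistics}. Cambridge University Press.

Rotar', V. I. (1979). Limit theorems for polylinear forms. \emph{J. Multivariate Anal.} 9.

Schumaker, L. L. (1981). \emph{Spline Functions: Basic Theory}. Wiley.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.

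Su, L. and Yang, Z. (2011). Instrumental variable quantile estimation of spatial autoregressive models. Working paper, Singapore Management University.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36.

Wang, H. J., Zhu, Z. and Zhou, J. (2009). Quantile regression in partially linear varying coefficient models. \emph{Ann. Statist.} 37.

Xu, X., Wang, W., Shin, Y. and Zheng, C. (2024). Dynamic network quantile regression model. \emph{J. Bus. Econom. Statist.} 42.
\par}

\end{document}
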